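\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Adaptive Control in Continuous Time: Regret Polynomial in the Dimension for Uniformly Stabilizable and Detectable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive linear quadratic Gaussian control in continuous time, with $n$ fully observed states, $m$ inputs, unknown matrices $A,B$ and unknown, possibly degenerate, noise. Stabilizability and detectability are known to suffice for asymptotic optimality. We ask what the learning costs; in discrete time the cost is exponential in the dimension in the worst case. We construct one controller, which is given no stabilizing gain and no bound on the parameters, that attains the optimal ergodic cost almost surely and in expectation for every stabilizable and detectable system. Its expected regret at time $T$ is at most
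$$n(2\ell m)^{C\ell}+\widetilde O\big((n+m)^3+(n+m)^{3/2}\sqrt T\big),\qquad \ell=\max\{1,\|A\|\}\,\kappa\log\kappa .$$
Here $C$ is an absolute constant, and $\kappa$ bounds the size of the data and the gains, overshoots and time constants in the stabilizability and detectability conditions. For fixed $\kappa$ the regret is therefore polynomial in the dimension. For $\|A\|\le1$ the degree has the right order: if $\kappa$ is large and $m\ge\kappa^{40}$, every controller has expected regret at least $m^{\ell/250}$ at a time $T\le m$ on some such system with $n\le\ell m$. The upper bound rests on the fact that $O(\ell)$ Markov parameters determine a stabilizing gain, whatever the state dimension and without controllability. The controller searches a finite set of models and is not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

A controller that learns a system while running it has to pay for its data. Adaptive control theory first asked whether this payment vanishes on average, as it does for the self-tuning regulator \cite{AW,GC}. For an unstable system with many variables the size of the payment matters just as much, because the state grows exponentially until a stabilizing feedback has been found.

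For the linear quadratic Gaussian (LQG) problem the first question is well understood. Guo \cite{Guo} combined weighted least squares with a regularization that keeps the estimated models controllable. Duncan, Guo and Pasik-Duncan \cite{DGP} obtained almost sure optimality in continuous time for controllable and observable systems. Liu, Zhao, Tan and L\"u \cite{LZTL}, whose paper is the starting point of this one, weakened the hypotheses to stabilizability and detectability, with possibly degenerate noise. They observed that a part of the system may then never be identified, and that this does not affect the ergodic cost. A discrete-time counterpart is given in \cite{LZ}. These optimality theorems are asymptotic.

The second question has mostly been studied in discrete time, through the regret \cite{AS,Lale}. Given a stabilizing gain, certainty equivalence has regret of order $\sqrt T$ with a coefficient polynomial in the dimension \cite{MTR,SF}. Without one, Chen and Hazan \cite{CH} proved that every controller pays $2^{\Omega(n)}$ on some system with $B=I$ and $\|A\|$ bounded by an absolute constant. Under spectral and controllability assumptions, the number of unstable modes can take the place of the dimension in the exponent, up to logarithmic factors \cite{HWQ,ZNQ}. In continuous time, the regret bounds of \cite{FF} require an initial stabilizer. The recent analysis \cite{SHF} removes this requirement, but assumes a lower bound on the controllability Gramian. We know of no earlier regret bound that is polynomial in the dimension and assumes only quantitative stabilizability and detectability.

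This paper gives such a bound in the setting of \cite{LZTL}. Let $\kappa$ and $\ell$ be as in the abstract; Definition \ref{def} makes them precise. The contributions are the following.
\begin{enumerate}
\item One controller, with no prior information on $(A,B,D)$, is optimal almost surely and in expectation for all stabilizable and detectable systems. Its expected regret is $\widetilde O(\sqrt T)$ and, for fixed $\kappa$, is polynomial in $n$ and $m$ at all times. So the exponential lower bound of \cite{CH} has no analogue at fixed $\kappa$ in continuous time.
\item Any uniformly stabilizable and detectable model that matches the first $O(\ell)$ Markov parameters closely enough yields a stabilizing gain. The number of parameters involves neither $n$ nor a controllability index, and the model may be far from the true system.
\item For $\|A\|\le1$ and large $\kappa$, the degree of the polynomial in $m$ must be of order $\ell=\kappa\log\kappa$. This holds for all randomized controllers, even with isotropic noise and known $B$ and $\kappa$.
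\end{enumerate}

Several ingredients are borrowed. Estimating Markov parameters by rapid probing is an idea of Miller \cite{Miller}, and large inputs applied one channel at a time are used in \cite{CH}. Restricting the estimates to well-behaved models follows \cite{Guo,LZTL}. Enlarging a guess when the state becomes large goes back to universal stabilization \cite{Mar}. Our robustness lemma is a coprime factor argument \cite{Vid}, combined with the principle that the excess cost is quadratic in the model error \cite{MTR}. The least squares analysis uses blocks in the manner of \cite{SMTJR}.

Section \ref{s2} formulates the problem and describes the estimators. Section \ref{s3} gives the controller and the theorems, which are proved in Section \ref{s4}. Section \ref{s5} concludes, and the Appendix proves the auxiliary lemmas.

\section{Problem Formulation}\label{s2}

\subsection{Notations}
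We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $e_i$ for coordinate vectors, and $*$ for causal convolution. For a matrix function on $[0,\infty)$, put $\|f\|_1=\int\|f\|\dd t$ and $\|f\|_2^2=\int\|f\|_F^2\dd t$. The letter $C$ denotes absolute constants, which may change from line to line. When an integer $k\ge2$ is in use, $f\lesssim g$ means $f\le k^Cg$. No dependence on the dimensions is ever hidden in this notation. Finally,
$$d=n+m,\qquad \Lambda=\log(2d).$$

\subsection{LQG Control}
The system and the cost are
\begin{equation}\label{sys}
\dd x=(Ax+Bu)\dd t+D\dd w,\qquad J_T=\int_0^T(x^\T Qx+u^\T Ru)\dd t,
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $x(0)$ is deterministic and $w$ is a standard Wiener process. The matrices $\theta=[A,B]$ and $D$ are unknown, while $Q\ge0$ and $R>0$ are known. After scaling the cost and changing the input coordinates, we take $R=I$ and $0\le Q\le I$. Put $\varphi=[x^\T,u^\T]^\T$.

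A \emph{controller} computes $u(t)$ causally from the state path and an independent random seed. We require that, for every $(A,B,D)$, the closed loop has a unique strong solution for as long as $\int|u|^2\dd t$ stays finite. After that the cost is infinite.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.
\end{assumption}

Under this assumption $A^\T X+XA+Q-XBB^\T X=0$ has a unique stabilizing solution $X(\theta)$. The optimal gain for known parameters is $K(\theta)=-B^\T X(\theta)$, and the optimal ergodic cost is $J^*=\tr(D^\T X(\theta)D)$. The \emph{regret} is
$$\cR(T)=J_T-TJ^*.$$
We quantify Assumption \ref{ass} in the spirit of strong stability \cite{Cohen}.

\begin{definition}[Uniformly stabilizable and detectable]\label{def}
Let $a\ge2$. A gain $K$ is \emph{$a$-stabilizing} for $[A,B]$ if
$$\|K\|\le a,\qquad \|e^{(A+BK)t}\|\le ae^{-t/a}\quad(t\ge0).$$
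The class $\cC_a$ consists of all $[A,B]$ with $\|A\|,\|B\|\le a$ such that both $[A,B]$ and $[A^\T,Q^{1/2}]$ have $a$-stabilizing gains. A \emph{condition number} of (\ref{sys}) is any $\kappa\ge2$ with
$$\theta\in\cC_\kappa,\qquad \|D\|\le\kappa,\qquad |x(0)|\le\kappa\sqrt n .$$
We then put $\ell=\max\{1,\|A\|\}\,\kappa\log\kappa$.
\end{definition}

The classes $\cC_a$ are nonempty and increase with $a$. Assumption \ref{ass} holds if and only if a condition number exists. The number $\ell$ is a settling time, measured on the time scale of the open loop.

A \emph{trajectory} of $\theta$ is a solution $\varphi$ of the noise-free equation $\dot x=\theta\varphi$ on $[0,\infty)$. We allow matrices whose columns are trajectories, and put $\langle\varphi_1,\varphi_2\rangle_Q=\int_0^\infty\tr(x_1^\T Qx_2+u_1^\T u_2)\dd t$, with seminorm $\|\cdot\|_Q$. The feedback $K(\theta)$ minimizes $\|\varphi\|_Q$ among square integrable trajectories with a given initial state.

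\begin{lemma}\label{basic}
If $\theta\in\cC_k$, then $\|X(\theta)\|\le k^5$, the gain $K(\theta)$ is $k^C$-stabilizing for $\theta$, and every trajectory satisfies $\|\varphi\|_2\lesssim\|x(0)\|_F+\|\varphi\|_Q$.
\end{lemma}

\subsection{Estimation by Fast Probing}\label{probe}
Given an integer $k\ge2$ and a number $r>0$, put
$$h=k^{-c_0}/m,\qquad \mu=rh^{-2k-1},$$
where $c_0$ is fixed in Lemma \ref{probing}. The inputs are probed one after another. For $i=1,\dots,m$, apply
\begin{equation}\label{input}
u((i-1+\tau)h)=\mu\,\frac{\tau^k}{k!}\,e_i,\qquad 0\le\tau<1 .
\end{equation}
Let $\pi_i(\tau)$ be the polynomial of degree at most $3k$ that interpolates $x((i-1+\tau)h)$ at $\tau=0,\frac1{3k},\dots,1$. For $0\le j\le k$, define $G_j\in\mathbb R^{n\times m}$ by
$$G_je_i=\pi_i^{(k+j+1)}(0)\big/(\mu h^{j+1}).$$

\begin{lemma}\label{probing}
There is an absolute integer $c_0\ge3$ with the following property. Suppose $\|A\|,\|B\|\le k$, and suppose the uncontrolled motion $x^0(t)=e^{At}x(0)+\int_0^te^{A(t-s)}D\dd w(s)$ satisfies $|x^0|\le r$ on $[0,mh]$. Then $|\varphi|\le3\mu$ during the probing, and
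$$\|G_j-A^jB\|\le k^{-k},\qquad 0\le j\le k.$$
\end{lemma}

The experiment takes less than one time unit however large $m$ is. All channels use the same amplitude, because the state left by earlier channels changes too slowly to disturb the high derivatives.

\subsection{Regularized Models}
All estimated models will lie in $\cC_k$. They need not approach $\theta$, so we measure their errors only along motions that the input or the noise can produce. Fix a reference gain $K$ and a model $\hat\theta=[\hat A,\hat B]$. Let $\varphi_B$ be the matrix trajectory of $\theta$ with $x(0)=0$ and $u=Kx+e^{-t}I_m$. Let $\varphi_D$ be the one with $x(0)=D$ and $u=Kx$. The \emph{residuals} of the model are
$$Y=(\hat\theta-\theta)\varphi_B,\qquad Y_D=(\hat\theta-\theta)\varphi_D .$$

\begin{lemma}\label{robust}
For every $c\ge1$ there is $c'\ge c$, depending only on $c$, with the following property. Let $\theta,\hat\theta\in\cC_k$ and $\|D\|\le k$, and let $K$ be $k^c$-stabilizing for $\theta$. If $\|Y\|_1\le k^{-c'}$, then $\hat K=K(\hat\theta)$ is $k^{c'}$-stabilizing for $\theta$, and
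\begin{equation}\label{gap}
\big\|(\hat K-K(\theta))e^{(A+B\hat K)t}D\big\|_2^2\le k^{c'}\big(\|Y\|_2^2+\|Y_D\|_2^2\big).
\end{equation}
\end{lemma}

The next lemma is the reason why a short experiment is enough.

\begin{lemma}\label{markov}
There is an absolute constant $C_1$ with the following property. Let (\ref{sys}) have condition number $\kappa$, and let $k\ge C_1\ell$. If $\hat\theta\in\cC_k$ and
$$\|\hat A^j\hat B-A^jB\|\le3k^{-k},\qquad 0\le j\le k,$$
then $K(\hat\theta)$ is $k^C$-stabilizing for $\theta$.
\end{lemma}

Once the system is stabilized, the model is refined by least squares. The excitation is
\begin{equation}\label{ou}
\dd v=-v\dd t+\dd\tilde w,
\end{equation}
where $\tilde w$ is an $m$-dimensional standard Wiener process generated by the controller. The \emph{least squares estimate} on an interval $\mathcal I$, within a finite set $\cN$ of models, is a minimizer over $\hat\theta\in\cN$ of
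\begin{equation}\label{ls}
\int_{\mathcal I}|\hat\theta\varphi|^2\dd t-2\int_{\mathcal I}(\hat\theta\varphi)^\T\dd x .
\end{equation}

\begin{lemma}\label{lslemma}
Let $\|D\|\le k$, and fix $\theta^\circ\in\cN$ and $\delta\in(0,1)$. Suppose that $u=Kx+v$ on an interval $\mathcal I$ of length $2LN$, where $N$ is an integer and $K$ is determined at the start of $\mathcal I$. With conditional probability at least $1-2\delta$, the residuals of the least squares estimate satisfy
$$N\log\Big(1+\frac{L}{4k^2}\int_0^L(\|Y\|_F^2+\|Y_D\|_F^2)\dd t\Big)\le\int_{\mathcal I}|(\theta^\circ-\theta)\varphi|^2\dd t+5\log\frac{|\cN|}{\delta}.$$
\end{lemma}

\section{Main Results}\label{s3}

The controller runs through stages $k=2,4,8,\dots$. Stage $k$ uses the numbers
$$r_k=\sqrt d\,(km)^{4c_0k},\qquad E_k=\sqrt d\,(km)^{8c_0k},\qquad H_k=(km)^{128c_0k},\qquad b=k^{c_1},$$
where the absolute constant $c_1$ is fixed in Lemma \ref{stage}. It also uses a maximal $(E_kH_k)^{-1}$-separated subset $\cN_k$ of $\cC_k$, in the operator norm. Comparing volumes gives
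\begin{equation}\label{net}
\log|\cN_k|\le nd\log(1+4kE_kH_k)\lesssim d^2\Lambda .
\end{equation}
At the start of a stage, its clock and the process $v$ are set to zero. Ties are broken in a fixed order. The stage proceeds as follows.
\begin{enumerate}
\item \emph{Probing.} Apply (\ref{input}) with $r=r_k$. Choose $\hat\theta_0\in\cN_k$ to minimize $\max_{0\le j\le k}\|\hat A^j\hat B-G_j\|$, and put $K_0=K(\hat\theta_0)$.
\item \emph{Epochs} $j=1,2,\dots$, each with two phases.
\begin{enumerate}
\item \emph{Exploration.} Apply $u=K_0x+v$ for a time $2LN_j$, where $L=b\Lambda$ and $N_j=\lceil b2^jd^2\Lambda\rceil$. Let $\hat\theta_j\in\cN_k$ be the least squares estimate on this interval, and put $K_j=K(\hat\theta_j)$.
\item \emph{Certainty equivalence.} Apply $u=K_jx$ for a time $T_j=b4^jd^3$.
\end{enumerate}
\item \emph{Stopping.} As soon as $|x|+|v|\ge E_k$ or the clock reaches $H_k$, end the stage and start stage $2k$.
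\end{enumerate}
This controller depends only on $n$, $m$ and $Q$.

\begin{theorem}[Polynomial Regret]\label{th1}
Let Assumption \ref{ass} hold, and let $\kappa$ be any condition number of (\ref{sys}). Under the above controller there is a random variable $Z$ such that, almost surely, for all $T\ge0$,
\begin{equation}\label{main}
|\cR(T)|\le nZ+\big(d^3+d^{3/2}\sqrt T\big)\log^C\!\big(d(T+2)\big).
\end{equation}
For every $p\ge1$ it satisfies $(\E Z^p)^{1/p}\le(2\ell m)^{C(p)\ell}$. The constant $C$ is absolute, and $C(p)$ depends only on $p$.
\end{theorem}

The stability and optimality conclusions of \cite{LZTL} follow for this controller, together with their versions in expectation.

\begin{theorem}[Stability and Optimality]\label{th2}
Let Assumption \ref{ass} hold. Under the above controller, for every $D$ and $x(0)$, we have $J_T/T\to J^*$ almost surely and in $L^p$ for all $1\le p<\infty$. Moreover,
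$$\limsup_{T\to\infty}\frac1T\int_0^T|x|^2\dd t<\infty\quad a.s.,\qquad \sup_{T\ge1}\frac1T\,\E\int_0^T|x|^2\dd t<\infty .$$
\end{theorem}

One might hope for a bound of the form $f(\kappa)d^{C}$ on the first term of (\ref{main}). The next theorem rules this out.

\begin{theorem}[Sharpness of the Degree]\label{th3}
There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $\ell=\kappa\log\kappa$ and $m\ge\kappa^{40}$. There are $n\le\ell m$, $T\le m$ and a matrix $B$ such that, with $Q=D=I_n$ and $x(0)=0$, every controller satisfies
$$\E\,\cR(T)\ge m^{\ell/250}$$
for some $A$ with $\|A\|\le1$ and $[A,B]\in\cC_\kappa$. For this $A$, also $\cR(T)\ge m^{\ell/250}$ with probability at least $1/2$.
\end{theorem}

\begin{remark}
For $\|A\|\le1$ and fixed large $\kappa$, Theorems \ref{th1} and \ref{th3} show that the worst-case start-up cost is a polynomial in $m$ of degree $\Theta(\kappa\log\kappa)$. Not knowing $\kappa$ changes the degree by at most a constant factor. When $n$ and $m$ are comparable, the term $d^{3/2}\sqrt T$ has the order that is optimal in discrete time with a given stabilizer \cite{SF}. We prove no lower bound for that term.
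\end{remark}

\begin{remark}
The bound is polynomial in the dimension for fixed $\kappa$. In some families $\kappa$ itself grows with $n$, as it does for the long chains of integrators studied in \cite{Tsiamis}. The energy of the probing signal is charged in the cost, but its bandwidth is not, and the bandwidth grows with $m$.
\end{remark}

\section{Proofs}\label{s4}

\subsection{Proof of Theorem \ref{th1}}
We first analyze one stage with a sufficiently large index. Note that in every stage
\begin{equation}\label{mu}
\mu\le r_k(km)^{3c_0k}=E_k(km)^{-c_0k}.
\end{equation}

\begin{lemma}\label{stage}
There are absolute constants $c_1$ and $C_2$ such that, for $k\ge C_2\ell$, the following holds with probability at least $1-(2m)^{-k^2}$. Stage $k$ lasts for its full length $H_k$, and the regret $\cR_k(t)$ accumulated in its first $t$ time units satisfies
$$|\cR_k(t)|\lesssim E_k^2+(d^3+d^{3/2}\sqrt t)\Lambda^2,\qquad 0\le t\le H_k .$$
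\end{lemma}

\begin{proof}
Take $C_2\ge C_1$ so large that $k\ge2\kappa$ and that $k$ exceeds the absolute thresholds needed below. We use the clock of the stage and condition on its past. We let the stage run without the stopping rule, and show that the rule is not triggered before $H_k$. Put $\delta=(2m)^{-k^2}/(10H_k)$, so that $\log(1/\delta)\lesssim\Lambda\le d$. In Steps 1--3 the exponents hidden in $\lesssim$ do not depend on $c_1$.

\emph{Step 1: the noise.} By Gaussian concentration, outside an event of probability $2H_k\delta$,
$$\sup_{0\le s\le1}\big(|D(w(i+s)-w(i))|+|\tilde w(i+s)-\tilde w(i)|\big)\lesssim\sqrt d,\qquad i=0,1,\dots,H_k .$$
Let $\Psi$ be Lipschitz on $[t',t]\subset[0,H_k]$, with $\|\Psi(s)\|+\|\dot\Psi(s)\|\lesssim e^{-(t-s)/k^C}$. Pathwise integration by parts on each unit interval gives
\begin{equation}\label{parts}
\Big|\int_{t'}^t\Psi(s)D\dd w(s)\Big|\lesssim\sqrt d .
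\end{equation}
The same holds for $\tilde w$. In particular $|v|\lesssim\sqrt d$ on $[0,H_k]$.

\emph{Step 2: the probing.} By the stopping rule of the earlier stages, and since $\kappa\sqrt n\le E_{k/2}$, the stage starts from a state of norm at most $E_{k/2}=2^{-4c_0k}r_k$. By (\ref{parts}), $|x^0|\le2E_{k/2}+k^C\sqrt d\le r_k$ on $[0,mh]$. So Lemma \ref{probing} applies.

Choose $\theta^\circ\in\cN_k$ with $\|\theta^\circ-\theta\|\le(E_kH_k)^{-1}\le k^{-2k-2}$. Its Markov parameters of order at most $k$ are within $(k+1)k^kk^{-2k-2}\le k^{-k}$ of the true ones. Hence those of $\hat\theta_0$ are within $2k^{-k}$ of the $G_j$, and within $3k^{-k}$ of the true ones. By Lemma \ref{markov}, $K_0$ is $k^c$-stabilizing for an absolute $c$. Let $c'$ be given by Lemma \ref{robust}, and put $a=k^{c'}$.

\emph{Step 3: the epochs.} Every epoch that starts before $H_k$ has $2^j\le H_k$. We show by induction that each $K_j$ computed before $H_k$ is $a$-stabilizing.

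Suppose that all gains used up to time $t$ are $a$-stabilizing. Each complete phase lasts at least $b$, so an interval of length $s$ meets at most $s/b+2$ phases. If $b\ge2a\log a$, the closed-loop transition matrix over this interval has norm at most $a^{s/b+2}e^{-s/a}\le a^2e^{-s/(2a)}$. Variation of constants and Step 1 give
\begin{equation}\label{state}
|\varphi(t)|+|v(t)|\lesssim\mu e^{-t/(2a)}+\sqrt d .
\end{equation}
By (\ref{mu}), the left side is then less than $E_k$.

In particular, if $K_0,\dots,K_{j-1}$ are $a$-stabilizing, then $\int|(\theta^\circ-\theta)\varphi|^2\dd t\le1$ on the $j$th exploration phase. Let $Y,Y_D$ be the residuals of $\hat\theta_j$ with reference gain $K_0$, and put $\rho=L\int_0^L(\|Y\|_F^2+\|Y_D\|_F^2)\dd t$. By Lemma \ref{lslemma} and (\ref{net}), outside an event of probability $2\delta$,
$$\log\big(1+\rho/(4k^2)\big)\lesssim d^2\Lambda/N_j\le2^{-j}/b .$$
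For large $c_1$ this gives $\rho\lesssim2^{-j}/b$. Also $\|Y(t)\|+\|Y_D(t)\|\lesssim e^{-t/a}$. Since $\log(dH_k)\lesssim\Lambda$, for large $c_1$ we have
$$\Big(\int_L^\infty\|Y\|\dd t\Big)^2+\int_L^\infty(\|Y\|_F^2+\|Y_D\|_F^2)\dd t\lesssim de^{-2b\Lambda/a}\le\frac1{bH_k}.$$
Together with the Cauchy--Schwarz inequality on $[0,L]$, this yields
\begin{equation}\label{res}
\|Y\|_1^2+\|Y\|_2^2+\|Y_D\|_2^2\lesssim2^{-j}/b .
\end{equation}
Fix $c_1$ so large that the preceding requirements hold and (\ref{res}) implies $\|Y\|_1\le k^{-c'}$. By Lemma \ref{robust}, $K_j$ is $a$-stabilizing. This completes the induction, so (\ref{state}) holds on $[0,H_k]$ and the stage is not stopped early. From now on $b\lesssim1$.

\emph{Step 4: the regret.} Write $X=X(\theta)$ and $K^*=K(\theta)$. It\^o's formula and the Riccati equation give
\begin{equation}\label{ito}
\cR_k(t)=x(0)^\T Xx(0)-x(t)^\T Xx(t)+\int_0^t|u-K^*x|^2\dd s+M_t,\qquad M_t=2\int_0^tx^\T XD\dd w .
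\end{equation}
The boundary terms and the probing contribute $\lesssim E_k^2$. Let $t$ lie in epoch $J$, with $J=1$ if $t$ lies in the probing. The exploration phases so far have total length $\lesssim2^Jd^2\Lambda^2$. By (\ref{state}) they contribute $\lesssim E_k^2+2^Jd^3\Lambda^2$.

In the $j$th certainty equivalence phase, split $(K_j-K^*)x$ into the response to the initial state $x_j$ of the phase and the response to the noise. The first has squared $L^2$ norm $\lesssim|x_j|^2$, and $\sum_{j\le J}|x_j|^2\lesssim E_k^2+Jd$ by (\ref{state}). The second is conditionally a centered Gaussian element of $L^2$. By (\ref{gap}) and (\ref{res}), its mean squared norm is $\lesssim2^{-j}T_j$. Outside an event of probability $\delta$, the squared norm is at most $C\log(1/\delta)$ times its mean. These phases therefore contribute $\lesssim E_k^2+2^Jd^3\Lambda$. If $J\ge2$, then $t\ge T_{J-1}$. So in all cases $2^Jd^3\le2d^3+2d^{3/2}\sqrt t$.

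Finally, $\langle M\rangle_t\lesssim E_k^2+td$ by (\ref{state}). For each $\lambda=2^{-i}\in[1/H_k,1]$, the exponential supermartingale inequality shows that, outside an event of probability $2\delta$,
$$|M_t|\le\tfrac12\lambda\langle M\rangle_t+\lambda^{-1}\log(1/\delta)\quad\text{for all }t.$$
Taking $\lambda$ within a factor two of $(1+t)^{-1/2}$ gives $|M_t|\lesssim E_k^2+d\sqrt{1+t}$. The excluded events have total probability at most $7H_k\delta$, which proves the lemma.
\end{proof}

We now prove the theorem. Let $k_*$ be the least power of two with $k_*\ge C_2\ell$. Say that a stage $k\ge k_*$ \emph{fails} if the conclusion of Lemma \ref{stage} does not hold for it. By the Borel--Cantelli lemma only finitely many stages fail, so the stages cover $[0,\infty)$. Let $\bar k$ be the largest among $k_*$ and the indices of the failing stages. Then
\begin{equation}\label{tail}
\mathbb P(\bar k=k)\le(2m)^{-k^2},\qquad k>k_* .
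\end{equation}

Any stage lasts at most $H_k$. While it runs, $|\varphi|\lesssim E_k$, by the stopping rule, (\ref{mu}) and the bound on the gains in Lemma \ref{basic}. Moreover $J^*\le\kappa^7n$ and $d\le2nm$. Hence the stages $k\le2\bar k$ contribute at most $nZ$ to $|\cR(T)|$, where $Z=(\bar km)^{C\bar k}$.

Suppose that a stage $k\ge4\bar k$ has started by time $T$. Its predecessor did not fail, so $T\ge H_{k/2}\ge(km)^{32c_0k}$. It follows that $k\le\log T$ and $E_k^2\le d\sqrt T$. Summing Lemma \ref{stage} over these stages gives (\ref{main}).

For the moments, use (\ref{tail}) and $km\le(2m)^{\log_2k}$:
$$\E Z^p\le(k_*m)^{Cpk_*}+\sum_{k\ge2}(2m)^{Cpk\log_2k-k^2}.$$
The sum is bounded by a power of $2m$ that depends only on $p$, and $k_*\le2C_2\ell$. This completes the proof.

\subsection{Proof of Theorem \ref{th2}}
Dividing (\ref{main}) by $T$ gives the convergence of $J_T/T$. Choose $F$ such that $A_F=A+FQ^{1/2}$ is stable. Then
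$$x=x^w+e^{A_Ft}*(Bu-FQ^{1/2}x),$$
where $\dd x^w=A_Fx^w\dd t+D\dd w$ and $x^w(0)=x(0)$. By Young's inequality, $\int_0^T|x|^2\dd t$ is at most $2\int_0^T|x^w|^2\dd t$ plus a constant multiple of $J_T$. Since $x^w$ is a stable Ornstein--Uhlenbeck process, both stability statements follow.

\subsection{Proof of Theorem \ref{th3}}
We place an unknown coupling at the end of a long chain of low-pass filters. An input of limited energy can then excite the coupling in only a few directions before the state has grown. Put
$$q=\lfloor\ell/52\rfloor,\qquad m'=\lfloor m/4\rfloor,\qquad\beta=\kappa^{-1/2}/8,\qquad\mathcal E=m^{q/4},\qquad T=\kappa\log\mathcal E .$$
For large $\kappa_0$, the condition $m\ge\kappa^{40}$ gives $q\le m^{1/20}$ and $2\le T\le m^{1/10}$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $\kappa$ and in the controller.

The state consists of $z\in\mathbb R^{m'}$ and $y_1,\dots,y_q\in\mathbb R^m$, so $n=m'+qm\le\ell m$. With $y_{q+1}=u$, the dynamics are
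\begin{equation}\label{hard}
\dd z=(z/\kappa+\beta Uy_1)\dd t+\dd w_0,\qquad \dd y_j=\tfrac14(y_{j+1}-y_j)\dd t+\dd w_j\quad(1\le j\le q).
\end{equation}
Only $U\in\mathbb R^{m'\times m}$ is unknown.

\begin{lemma}\label{inclass}
If $\kappa\ge\kappa_0$ and all $m'$ singular values of $U$ lie in $[1/2,4]$, then (\ref{hard}) has $\|A\|\le1$ and $[A,B]\in\cC_\kappa$ for $Q=I$.
\end{lemma}

Draw the entries of $U$ independently from $N(0,1/m')$. With probability at least $1-2e^{-m't^2/2}$, its singular values are within $1+t$ of $\sqrt{m/m'}$ \cite[Corollary 5.35]{Ver}. Taking $t=1/2$, the hypothesis of Lemma \ref{inclass} holds with probability $1-o(1)$.

Fix a controller, and switch its input off when $\int|u|^2\dd t$ reaches $\mathcal E$. This does not change the event $\{J_T<\mathcal E\}$. Write $w_0=\sqrt{0.99}\,w'+0.1\,w''$ with independent standard Wiener processes $w',w''$. Let $\cG_0$ be generated by the seed and the whole paths of $w',w_1,\dots,w_q$. Let $\cG_t$ be generated by $\cG_0$ and the state up to time $t$.

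\begin{lemma}\label{post}
Let $e\in\mathbb R^{m'}$ be a $\cG_0$-measurable unit vector, and let $g\in\mathbb R^m$ be $\cG_T$-measurable. Then, uniformly in $e$ and $g$,
$$\mathbb P\big(g\ne0,\ |e^\T Ug|\ge\tfrac12|Ug|\big)=o(1).$$
\end{lemma}

Put $\chi(s)=e^{-s/\kappa}\min\{1,T-s\}$. Solving the first equation of (\ref{hard}) and integrating gives
$$\bar z:=\int_{T-1}^Te^{-t/\kappa}z(t)\dd t=\beta Ug+\xi'+\xi'',$$
where
$$g=\int_0^T\chi y_1\dd s,\qquad\xi'=\sqrt{0.99}\int_0^T\chi\dd w',\qquad\xi''=0.1\int_0^T\chi\dd w''.$$
Since $\int_0^T\chi^2\dd s\ge1/2$, with probability $1-o(1)$ we have $|\xi'|\ge10$ and $|\xi''|\le|\xi'|/5$.

Suppose that these two inequalities hold and that $J_T<\mathcal E$. Then $|\bar z|\le e^{-(T-1)/\kappa}\sqrt{\mathcal E}\le1$, and so $|\beta Ug+\xi'|\le0.3|\xi'|$. With $e=\xi'/|\xi'|$, this gives
$$\beta|e^\T Ug|\ge0.7|\xi'|,\qquad\beta|Ug|\le1.3|\xi'|.$$
Lemma \ref{post} now shows that $\mathbb P(J_T<\mathcal E)=o(1)$, where the probability includes the draw of $U$.

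For large $\kappa_0$ there is therefore a $U$ that satisfies the hypothesis of Lemma \ref{inclass} and has $\mathbb P(J_T\ge\mathcal E)\ge1/2$. For this system $TJ^*\le T\kappa^5n\le m^3$. Since $\mathcal E/2-m^3\ge m^{\ell/250}$ for large $\kappa_0$, both assertions follow.

\section{Conclusions}\label{s5}
For fully observed linear systems in continuous time, stabilizability and detectability allow optimal adaptive control, almost surely and in expectation, with no prior bounds. For a fixed condition number $\kappa$ the regret is polynomial in the dimension. When $\|A\|\le1$ and $\kappa$ is large, the best possible degree is of order $\kappa\log\kappa$. We have not determined the constant in this degree. We also do not know whether the exhaustive search over models can be replaced by a polynomial-time procedure that keeps the same order of degree.

\section*{Appendix}

\textbf{Proof of Lemma \ref{basic}:}
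From an initial state $\xi$, a $k$-stabilizing gain has cost at most $(1+k^2)k^3|\xi|^2/2$. Hence $\|X(\theta)\|\le k^5$ and $\|K(\theta)\|\le k^6$. Let $F^\T$ be a $k$-stabilizing gain for $[A^\T,Q^{1/2}]$. Every trajectory satisfies $\dot x=(A+FQ^{1/2})x+Bu-FQ^{1/2}x$, and Young's inequality gives the bound on $\|\varphi\|_2$. In particular $\|e^{(A+BK(\theta))t}\xi\|_2\lesssim|\xi|$. It remains to use the following fact:
\begin{equation}\label{lyap}
\|M\|\le a\ \text{ and }\ \|e^{Mt}\xi\|_2^2\le a|\xi|^2\ \text{ for all }\xi\quad\Longrightarrow\quad\|e^{Mt}\|\le2ae^{-t/(2a)}.
\end{equation}
Indeed, $P=\int_0^\infty e^{M^\T t}e^{Mt}\dd t$ satisfies $I/(2a)\le P\le aI$. Along $\dot x=Mx$ the derivative of $x^\T Px$ is $-|x|^2\le-x^\T Px/a$, which gives (\ref{lyap}).

\medskip
\textbf{Proof of Lemma \ref{probing}:}
Write $x=x^0+x^u$. Since $kmh\le1/4$, we have $|x^u|\le e^{kmh}kmh\,\mu\le\mu$. As $r\le\mu$, this gives $|\varphi|\le3\mu$.

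Fix $i$ and expand $x^u((i-1+\tau)h)=\sum_{l\ge0}f_l\tau^l/l!$. The state equation gives $f_{l+1}=hAf_l+\mathbf 1_{\{l=k\}}\mu hBe_i$. Thus
\begin{equation}\label{taylor}
f_{k+j+1}=(hA)^{k+j+1}f_0+\mu h^{j+1}A^jBe_i,\qquad j\ge0 .
\end{equation}
So $|f_l|\le2\mu(hk)^{l-k}$ for $l>k$. The Taylor polynomial $\pi$ of degree $3k$ therefore approximates $x^u$ within $2\mu(hk)^{2k+1}$ on $[0,1]$. At the interpolation nodes,
$$|\pi_i-\pi|\le r+2\mu(hk)^{2k+1}\le3\mu(hk)^{2k+1}.$$
The coefficients of each Lagrange basis polynomial are at most $2^{3k}(3k)^{3k}$. Hence every derivative of $\pi_i-\pi$ at zero is at most $k^{Ck}\mu h^{2k+1}$. With (\ref{taylor}), this gives
$$|G_je_i-A^jBe_i|\le k^{2k+1}h^k+k^{Ck}h^{2k-j}\le k^{C'k}h^k,\qquad 0\le j\le k,$$
where the absolute constant $C'$ does not depend on $c_0$. So $\|G_j-A^jB\|\le\sqrt m\,k^{(C'-c_0)k}m^{-k}$, and it suffices to take $c_0\ge C'+1$.

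\medskip
\textbf{Proof of Lemma \ref{robust}:}
In this proof the exponents hidden in $\lesssim$ may depend on $c$. Put $\Delta=\hat\theta-\theta$ and $\hat A_c=\hat A+\hat B\hat K$. To each trajectory $\varphi$ of $\theta$, associate the trajectory $\hat\varphi$ of $\hat\theta$ defined by
$$\hat x(0)=x(0)=\xi,\qquad\hat u=u+\hat K(\hat x-x).$$
Then $\frac{\dd}{\dd t}(\hat x-x)=\hat A_c(\hat x-x)+\Delta\varphi$. Let $\varphi_\xi$ be the trajectory of $\theta$ from $\xi$ under the gain $K$, and put $v_\varphi=u-Kx$. By linearity and time invariance,
$$\Delta\varphi=\Delta\varphi_\xi+\Big(\frac{\dd}{\dd t}+1\Big)(Y*v_\varphi).$$
Consequently
\begin{equation}\label{shadow}
\hat\varphi-\varphi=\mathcal T_0(\Delta\varphi_\xi)+\mathcal T_1(Y*v_\varphi),
\end{equation}
where $\mathcal T_i$ is the causal operator with transfer function $[I,\hat K^\T]^\T(s+1)^i(sI-\hat A_c)^{-1}$. Note that $(s+1)(sI-\hat A_c)^{-1}=I+(sI-\hat A_c)^{-1}(I+\hat A_c)$. By Lemma \ref{basic} applied to $\hat\theta$, both transfer functions have $H_\infty$ norm $\lesssim1$.

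\emph{Stability.} Let $\varphi$ be generated by $u=\hat Kx$. Then $\hat u=\hat K\hat x$, so $\hat\varphi$ is the optimal trajectory of $\hat\theta$ from $\xi$. By (\ref{shadow}) and causality, for every finite $T$,
$$\|\varphi\|_{L^2[0,T]}\lesssim|\xi|+\|Y\|_1\|\varphi\|_{L^2[0,T]}.$$
For large $c'$ the last term can be absorbed, so $\|\varphi\|_2\lesssim|\xi|$. By (\ref{lyap}), $\hat K$ is $a$-stabilizing for $\theta$ with $a\lesssim1$.

\emph{Cost.} Now take $\xi=D$, still with $u=\hat Kx$. Then $\|v_\varphi\|_1\lesssim1$, and $\|Y*v_\varphi\|_2\le\|Y\|_2\|v_\varphi\|_1$. So (\ref{shadow}) gives
\begin{equation}\label{close}
\|\hat\varphi-\varphi\|_2\lesssim\|Y_D\|_2+\|Y\|_2 .
\end{equation}
Let $\varphi^*$ be the optimal trajectory of $\theta$ from $D$, and put $\psi=\varphi-\varphi^*$. This is a square integrable trajectory of $\theta$ from zero, and $\|v_\psi\|_2\lesssim\|\psi\|_Q$ by Lemma \ref{basic}. Likewise $\hat\psi=\psi+\mathcal T_1(Y*v_\psi)$ is a square integrable trajectory of $\hat\theta$ from zero. Optimality gives $\langle\varphi^*,\psi\rangle_Q=0$ and $\langle\hat\varphi,\hat\psi\rangle_Q=0$. Therefore
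$$\|\psi\|_Q^2=\langle\varphi,\psi\rangle_Q=\langle\varphi-\hat\varphi,\psi\rangle_Q-\langle\hat\varphi,\mathcal T_1(Y*v_\psi)\rangle_Q .$$
The Fourier transform of $\hat\varphi$ has operator norm at most $\|\hat\varphi\|_1\lesssim1$. By Parseval's identity and the inequality $|\tr(M_1M_2M_3)|\le\|M_1\|\|M_2\|_F\|M_3\|_F$, the last term is $\lesssim\|Y\|_2\|v_\psi\|_2$ in absolute value. With (\ref{close}), we obtain $\|\psi\|_Q\lesssim\|Y\|_2+\|Y_D\|_2$. Finally $\|\psi\|_Q^2=\|\varphi\|_Q^2-\|\varphi^*\|_Q^2$, which equals the left side of (\ref{gap}) by completion of squares.

\medskip
\textbf{Proof of Lemma \ref{markov}:}
Put $\alpha=\max\{1,\|A\|\}\le\kappa$, $\Delta_A=\hat A-A$ and $t_0=k/(8\alpha)$. For large $C_1$ we have $k\ge\max\{\kappa,4\}$. As the reference gain take a $\kappa$-stabilizing gain for $\theta$. Then $\|\varphi_B(t)\|+\|Y(t)\|\lesssim e^{-t/\kappa}$.

For $j<k$, the identity
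$$\Delta_AA^jB=\hat A(A^jB-\hat A^j\hat B)+(\hat A^{j+1}\hat B-A^{j+1}B)$$
gives $\|\Delta_AA^jB\|\lesssim k^{-k}$. For $j\ge k$ we use $\|\Delta_AA^jB\|\le2k^2\alpha^j$. Hence, for $t\le t_0$,
$$\|\Delta_Ae^{At}B\|\lesssim k^{-k}e^{k/8}+\sum_{j\ge k}\frac{(k/8)^j}{j!}\lesssim2^{-k}.$$
If $u_B$ is the input component of $\varphi_B$, then $Y=(\Delta_Ae^{At}B)*u_B+(\hat B-B)u_B$. So $\|Y(t)\|\lesssim2^{-k}$ on $[0,t_0]$. Using the exponential decay for $t>t_0$, we get
$$\|Y\|_1\lesssim2^{-k}+e^{-y/8},\qquad y=k/(\alpha\kappa)\ge C_1\log\kappa .$$
Now $\log k\le\log y+2\log\kappa\le\log y+2y/C_1$ and $y\ge C_1\log2$. Thus $y/\log k$ exceeds any prescribed constant once $C_1$ is large. The hypothesis of Lemma \ref{robust} with $c=1$ then holds, and the conclusion follows.

\medskip
\textbf{Proof of Lemma \ref{lslemma}:}
For a fixed model in $\cN$, with error $\Delta$ and residuals $Y,Y_D$, put
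$$S=k^{-2}\int_{\mathcal I}|\Delta\varphi|^2\dd t,\qquad M=k^{-2}\int_{\mathcal I}(\Delta\varphi)^\T D\dd w,\qquad\rho=\frac L{k^2}\int_0^L(\|Y\|_F^2+\|Y_D\|_F^2)\dd t.$$
Then $\langle M\rangle\le S$. The criterion (\ref{ls}) equals $k^2(S-2M)$ plus a term that does not depend on the model.

Cut $\mathcal I$ into $N$ blocks of length $2L$. On a block starting at $t'$, the process $\Delta\varphi(t)$ is the sum of a function known at $t'$ and
$$\int_{t'}^tY(t-s)\dd\tilde w(s)+\int_{t'}^tY_D(t-s)\dd w(s).$$
So $\Delta\varphi/k$ is conditionally a Gaussian element of $L^2$ of the block, and its covariance has trace at least $\rho$. For a Gaussian element $g$ with arbitrary mean and covariance eigenvalues $\sigma_i$,
$$\E e^{-\|g\|^2/8}\le\prod_i(1+\sigma_i/4)^{-1/2}\le\Big(1+\sum_i\sigma_i/4\Big)^{-1/2}.$$
Conditioning block by block gives $\E e^{-S/8}\le(1+\rho/4)^{-N/2}$. Since $\E e^{M/2-S/8}\le1$, the Cauchy--Schwarz inequality gives $\E e^{-(S-2M)/8}\le(1+\rho/4)^{-N/4}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all models satisfy
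$$N\log(1+\rho/4)\le\tfrac12(S-2M)+4\log(|\cN|/\delta).$$
For $\theta^\circ$ we have $\E e^{-M-S/2}\le1$, so $\frac12(S-2M)\le S+\log(1/\delta)$ with probability at least $1-\delta$. The value of $S-2M$ at the least squares estimate is at most its value at $\theta^\circ$, and the lemma follows.

\medskip
\textbf{Proof of Lemma \ref{inclass}:}
We have $\|A\|\le\frac12+4\beta\le1$ and $\|B\|=\frac14$. As $Q=I$, the gain $-A^\T-I$ is $\kappa$-stabilizing for $[A^\T,I]$.

To stabilize $[A,B]$, put $\omega=1+4/\kappa$, so that $\omega^q\le\kappa^{1/13}$. Define
$$\zeta=z+4\beta U\sum_{j=1}^q\omega^{-j}y_j .$$
Since $\sum_{j\ge1}\omega^{-2j}\le\kappa/8$, we have $|\zeta-z|\le|y|$, where $y=(y_1,\dots,y_q)$. Without noise, direct substitution gives $\dot\zeta=\zeta/\kappa+\beta\omega^{-q}Uu$. Let $U^+$ be the pseudoinverse of $U$, and use the feedback
$$u=-2(\kappa\beta)^{-1}\omega^qU^+\zeta .$$
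Then $\dot\zeta=-\zeta/\kappa$ and $|u|\le32\kappa^{-1/2+1/13}|\zeta|$. In particular the gain has norm at most $\kappa$.

The matrix of the chain is $(S-I)/4$, where $S$ is a shift with $\|S\|\le1$ and $S^q=0$. For $\kappa\ge100$,
$$\|e^{(S-I)t/4}\|\le e^{-t/4}\sum_{j<q}\frac{(t/4)^j}{j!}\le(1-8/\kappa)^{-q}e^{-2t/\kappa}\le\kappa^{9/52}e^{-2t/\kappa}.$$
Variation of constants gives $|y(t)|\le C\kappa^{9/52+1/2+1/13}e^{-t/\kappa}|x(0)|$, and the exponent of $\kappa$ here is $3/4$. Since $|x|\le|\zeta|+2|y|$, the gain is $\kappa$-stabilizing for large $\kappa$.

\medskip
\textbf{Proof of Lemma \ref{post}:}
\emph{Step 1: the conditional law of $U$.} Put $f=10\beta y_1$. Given $\cG_0$, observing the state amounts to observing
$$\dd\eta=10\big(\dd z-\kappa^{-1}z\dd t-\sqrt{0.99}\,\dd w'\big)=Uf\dd t+\dd w'',$$
because the chain equations do not contain $U$. The process $f$ is $\cG_t$-adapted, and $\int_0^T|f|^2\dd t$ is bounded given $\cG_0$. We apply Girsanov's theorem and Bayes' formula, which give the conditionally Gaussian filter \cite[Chapters 11--12]{LS}. Given $\cG_t$, the rows of $U$ are independent and Gaussian. Their common covariance $\Sigma_t$ and the mean $\hat U_t$ satisfy
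$$\Sigma_t=\Big(m'I+\int_0^tff^\T\dd s\Big)^{-1},\qquad\dd\hat U_t=\dd\nu_t\,f^\T\Sigma_t,\qquad\hat U_0=0,$$
where $\dd\nu=\dd\eta-\hat Uf\dd t$ defines a standard $\cG_t$-Wiener process.

\emph{Step 2: few directions are excited.} Split $y_1=y^u+y^w$ into the responses to the input and to the chain noise. The chain generates a contraction semigroup, so $\E\int_0^T|y^w|^2\dd t\le mT^2\le m^{1.2}$. Hence the $\cG_0$-measurable event $\{\int_0^T|y^w|^2\dd t\le m^{1.3}\}$ has probability $1-o(1)$. From now on we condition on $\cG_0$ within this event.

The transfer function from $u$ to the $q$th derivative of $y^u$ is $(s/(4s+1))^q$. So this derivative has squared norm at most $\mathcal E$ in $L^2[0,T]$. Cut $[0,T]$ into $\lceil Tm^{1/8}\rceil$ intervals of length at most $m^{-1/8}$. On each of them, replace $y^u$ by its Taylor polynomial of degree $q-1$ at the left end. By the integral form of the remainder and Young's inequality, the total squared $L^2$ error is at most $m^{-q/4}\mathcal E=1$.

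The coefficients of all these polynomials span a subspace of dimension at most $q\lceil Tm^{1/8}\rceil\le2m^{0.275}$. Let $\Pi$ be the projection onto its orthogonal complement. Since $10\beta\le1$, we have $\int_0^T|\Pi f|^2\dd t\le2+2m^{1.3}$. The matrix $I-m'\Sigma_T$ is bounded above both by $I$ and by $\int_0^Tff^\T\dd t/m'$. Use the first bound on the subspace and the second on its complement. For large $m$ this gives $\tr(I-m'\Sigma_T)\le m^{1/3}$, and so
\begin{equation}\label{info}
\int_0^T|\Sigma_tf|^2\dd t=\tr(\Sigma_0-\Sigma_T)\le m^{1/3}/m' .
\end{equation}

\emph{Step 3: conclusion.} By It\^o's isometry, Doob's inequality and (\ref{info}),
$$\E|\hat U_T^\T e|^2\le m^{1/3}/m',\qquad\E\sup_{t\le T}\|\hat U_t\|_F^2\le4m^{1/3}.$$
The process $W_t=\hat U_t^\T\hat U_t+m'\Sigma_t=\E[U^\T U\,|\,\cG_t]$ starts at $I$. Its differential is $\hat U^\T\dd\nu\,f^\T\Sigma$ plus the transpose of this matrix. Hence
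$$\E\|W_T-I\|_F^2\le4\,\E\int_0^T\|\hat U_t\|_F^2|\Sigma_tf|^2\dd t\le16m^{2/3}/m'=o(1).$$

Put $\hat g=g/|g|$, or $\hat g=e_1$ if $g=0$. Given $\cG_T$, the vector $U\hat g$ is Gaussian with mean $\hat U_T\hat g$ and covariance $\sigma^2I$, where $\sigma^2=\hat g^\T\Sigma_T\hat g\le1/m'$. Therefore $\E(e^\T U\hat g)^2\le(m^{1/3}+1)/m'=o(1)$. Moreover, $|U\hat g|^2$ has conditional mean $\hat g^\T W_T\hat g$ and conditional variance
$$4\sigma^2|\hat U_T\hat g|^2+2m'\sigma^4\le4\,\hat g^\T W_T\hat g/m' .$$
So $e^\T U\hat g\to0$ and $|U\hat g|\to1$ in probability, uniformly in $e$ and $g$. This proves the lemma.

\begin{thebibliography}{99}
\bibitem{AW} K. J. \AA str\"om and B. Wittenmark, ``On self tuning regulators,'' \emph{Automatica}, 9, pp. 185--199, 1973.
\bibitem{GC} L. Guo and H. F. Chen, ``The \AA str\"om--Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers,'' \emph{IEEE Trans. Automat. Contr.}, 36, pp. 802--812, 1991.
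\bibitem{Guo} L. Guo, ``Self-convergence of weighted least-squares with applications to stochastic adaptive control,'' \emph{IEEE Trans. Automat. Contr.}, 41, pp. 79--89, 1996.
\bibitem{DGP} T. E. Duncan, L. Guo and B. Pasik-Duncan, ``Adaptive continuous-time linear quadratic Gaussian control,'' \emph{IEEE Trans. Automat. Contr.}, 44, pp. 1653--1662, 1999.
\bibitem{LZTL} N. Liu, C. Zhao, S. Tan and J. L\"u, ``Optimal adaptive control of linear stochastic systems with quadratic cost function,'' arXiv:2409.09250, 2024.
\bibitem{LZ} N. Liu and C. Zhao, ``Adaptive linear quadratic optimal control for discrete-time stochastic systems,'' arXiv:2611.15823, 2026.
\bibitem{AS} Y. Abbasi-Yadkori and C. Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' \emph{Proc. COLT}, 2011.
\bibitem{Lale} S. Lale, K. Azizzadenesheli, B. Hassibi and A. Anandkumar, ``Reinforcement learning with fast stabilization in linear dynamical systems,'' \emph{Proc. AISTATS}, 2022.
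\bibitem{MTR} H. Mania, S. Tu and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' \emph{Proc. NeurIPS}, 2019.
\bibitem{SF} M. Simchowitz and D. J. Foster, ``Naive exploration is optimal for online LQR,'' \emph{Proc. ICML}, 2020.
\bibitem{CH} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' \emph{Proc. COLT}, 2021; arXiv:2007.06650.
\bibitem{HWQ} Y. Hu, A. Wierman and G. Qu, ``On the sample complexity of stabilizing LTI systems on a single trajectory,'' arXiv:2202.07187, 2022.
\bibitem{ZNQ} Z. Zhang, Y. Nakahira and G. Qu, ``Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise,'' arXiv:2406.00234, 2024.
\bibitem{FF} M. K. Shirani Faradonbeh and M. S. Shirani Faradonbeh, ``Online reinforcement learning in stochastic continuous-time systems,'' \emph{Proc. COLT}, 2023.
\bibitem{SHF} R. Sadeghi Hafshejani and M. K. Shirani Faradonbeh, ``A comprehensive analysis of learning-based control policies for stochastic continuous-time systems,'' arXiv:2612.02657, 2026.
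\bibitem{Miller} D. E. Miller, ``Near optimal LQR performance for a compact set of plants,'' \emph{IEEE Trans. Automat. Contr.}, 51, 2006.
\bibitem{Mar} B. M\aa rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems Control Lett.}, 6, pp. 87--91, 1985.
\bibitem{Vid} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}, MIT Press, 1985.
\bibitem{SMTJR} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' \emph{Proc. COLT}, 2018.
\bibitem{Cohen} A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour and K. Talwar, ``Online linear quadratic control,'' \emph{Proc. ICML}, 2018.
\bibitem{Tsiamis} A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas, ``Learning to control linear systems can be hard,'' \emph{Proc. COLT}, 2022.
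\bibitem{Ver} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes II: Applications}, 2nd ed., Springer, 2001.
\end{thebibliography}

\end{document}
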